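# One Attention Layer Performs Exactly ⌊log_d n⌋ Steps of Chebyshev Iteration in Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a single attention layer solves in-context linear regression when the Gaussian covariance changes from task to task. Existing theory equates one layer with one gradient step and concludes that depth is necessary, but it does not cover softmax attention on nonlinearly embedded tokens. We treat that case in two regimes. With a *narrow* read-out, as in the usual multi-head model, take $n=d^\alpha$ examples in dimension $d$, with $\alpha$ not an integer. Then the minimax risk converges to the risk of exactly $\lfloor\alpha\rfloor$ steps of Chebyshev iteration. The upper bound uses $\lfloor\alpha\rfloor$ standard heads and one extra token feature, $|x|^2$. The lower bound allows arbitrary score and value functions. With a *wide* read-out, an arbitrary function of $d^{1+o(1)}$ pooled features observed at noise level $d^{-\alpha/2}$, the limit on long prompts is the risk of exactly $2\lfloor\alpha\rfloor$ steps. A positive error floor persists at every width $d^{2-\gamma}$.

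**Keywords:** In-Context Learning; Softmax Attention; Minimax Lower Bounds; Chebyshev Iteration.

## 1 Introduction

Linear regression is the standard test problem for in-context learning [13]. Its theory rests on a correspondence between layers and iterations. One layer of linear attention can perform one step of gradient descent [26], and the optimal such layer performs one preconditioned step [1, 19, 28].

One step is enough when all tasks share a covariance matrix, because its inverse can be stored in the weights. When the covariance varies, a linear attention layer stays inconsistent however long the prompt is [28]. Gatmiry et al. [14] asked what role depth plays in this setting. They showed that condition number $\kappa$ forces $\Omega(\log\kappa)$ layers of linear or ReLU attention. Bordelon et al. [7] showed, for linear attention, that depth helps even with infinitely many examples.

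These results concern unnormalized attention on linear embeddings. Transformers also have a softmax and tokenwise nonlinearities, and this leaves a basic question open.

> With softmax attention and an arbitrary token embedding, can one layer solve linear regression with unknown covariance? If so, from how many examples?

The answer is yes, and we find the exact exponent of the prompt length. The upper bound comes from a Gaussian identity. Reweighting $\mathcal N(0,\Sigma)$ by $e^{-t|x|^2/2}$ gives $\mathcal N(0,(\Sigma^{-1}+tI)^{-1})$. So a head that sees $|x|^2$ evaluates a resolvent of the unknown covariance, and $k$ parallel heads can be combined into a polynomial of degree $k$. Each degree costs a factor $d$ in prompt length. Most of the work lies in showing that no embedding avoids this cost.

**Summary of main results.** Let $\varepsilon_k^2$ be the worst-case risk of $k$ steps of Chebyshev iteration.

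- One layer with $k$ dot-product softmax heads attains risk $\varepsilon_k^2+o(1)$ when $n\gg d^k$ (Theorem 1).
- If $n\le d^{\alpha}$ with $\alpha<k+1$, no layer with at most a small power of $d$ heads does better, whatever its embedding (Theorem 2). One such layer therefore needs $d^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ examples for risk $\varepsilon^2$, whereas least squares needs $O(d/\varepsilon^2)$.
- A read-out of $O(kd)$ pooled features attains $\varepsilon_{2k}^2+o(1)$ from the same $n\gg d^k$ examples (Theorem 3).
- When the pooled features have finite resolution, this doubling is optimal at near-linear width. The error stays bounded away from zero at every width $d^{2-\gamma}$ (Theorem 4).

### 1.1 Related work

**Depth in in-context regression.** Deep transformers can approximate least squares by gradient descent [4, 26], Newton's method [12] or Chebyshev iteration [14]. The lower bounds of [14] are worst-case over prompts, and those of [7, 28] concern linear attention, so Theorem 1 does not contradict them. To our knowledge, Theorems 2 and 4 are the first lower bounds for Gaussian prompts that allow arbitrary embeddings. The staircase in Corollary 1 resembles the one for kernel regression [15]. There the steps count the degree of the target in $x$. Here the target is linear, and the steps count the degree of the estimator in $\Sigma$.

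**Attention on Gaussian tokens.** In the long-prompt limit, softmax attention on linearly embedded Gaussian tokens is linear in the covariance [8, 9, 27]. Trained multi-head layers approximate one gradient step [17]. Cole et al. [10] average a nonlinear token feature to obtain a nonlinear function of the covariance: a signed square root followed by linear attention gives $\Sigma^{1/2}$ when all tasks share an eigenbasis. Our constructions also average nonlinear token features. They use a radial feature and normalization, and need no common eigenbasis.

**Lower-bound techniques.** Communication arguments for one-layer transformers [21, 23] give different parts of a worst-case prompt to different players. In our problem the tokens are identically distributed and each depends on the whole task, so there is no such division to start from. Lemma 4 creates one, by combining spherical harmonics and hypercontractivity as Klartag and Regev do [18]. Lemma 5 adapts the counting argument for simultaneous messages of [3, 22]. The hard spectrum is the classical worst case for conjugate gradients [16], in the tridiagonal form familiar from oracle lower bounds [20].

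### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $[L]=\{1,\dots,L\}$. Mutual information is $\mathrm I$. On a finite set, $\mathsf h^2(\nu,\nu')=\sum_a(\sqrt{\nu(a)}-\sqrt{\nu'(a)})^2$. Limits are taken as $d\to\infty$. Constants may depend on the fixed parameters $\kappa,k,\alpha,\gamma,L$.

### 1.3 Organization

Section 2 defines the problem and the two model classes, and Section 3 states the results. Sections 4 and 5 give the proofs for the narrow and wide problems. Four lemmas stated in Section 4 are proved in Appendix A, using the harmonic analysis of Appendix B.

## 2 Problem setup

### 2.1 In-context regression with unknown covariance

Fix $\kappa>1$ and $\sigma\in[0,1]$. The set of tasks is
$$\Theta=\{(\Sigma,\beta):\ \kappa^{-1}I\preceq\Sigma\preceq I,\ \ \beta^\top\Sigma\beta\le1\}.$$
A prompt consists of $n$ independent examples $z_i=(x_i,y_i)$, with $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $y_i=\beta^\top x_i+\mathcal N(0,\sigma^2)$, and an independent query $x_*\sim\mathcal N(0,\Sigma)$. The risk of a predictor is
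$$\mathcal R(\hat y)=\sup_{(\Sigma,\beta)\in\Theta}\mathbb E(\hat y-\beta^\top x_*)^2 .$$

Run $k$ steps of gradient descent on the population loss, starting from zero, with any predetermined step sizes and momentum. The result is $p(\Sigma)\beta$, where $\deg p\le k$ and $p(0)=0$. Its risk is $\max_{[1/\kappa,1]}(1-p)^2$. The best choice is Chebyshev iteration:
$$1-p_k(\lambda)=\varepsilon_k\,T_k\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big),\qquad \varepsilon_k=\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2q^k}{1+q^{2k}},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Here $T_k$ is the Chebyshev polynomial, and the risk is $\varepsilon_k^2$.

### 2.2 Narrow setup

**Definition 1.** For $\Lambda\ge1$, the class $\mathcal A(H,\Lambda)$ consists of the predictors
$$\hat y=\chi_0(x_*)+\sum_{h=1}^H\frac{\sum_{i=1}^n e^{\psi_h(z_i,x_*)}\chi_h(z_i,x_*)}{\sum_{i=1}^n e^{\psi_h(z_i,x_*)}} .$$
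All functions are measurable, and $\mathbb E[\psi_h^2+\chi_h^2]\le\Lambda^2$ for every $h\in[H]$ and every task.

This covers a tokenwise network of any depth and width, followed by $H$ softmax heads and a linear read-out. The moment bound is mild, since $\Lambda$ may be far larger than any polynomial in $d$. Our lower bound also applies to the following model.

**Definition 2.** A *summary predictor* has the form $\hat y=\rho\big(x_*,\bigoplus_{i=1}^n\phi(z_i,x_*)\big)$. Here $(\mathcal M,\oplus)$ is a finite commutative monoid, $\phi$ takes values in $\mathcal M$, and $\phi,\rho$ are measurable. Its *size* is $\log|\mathcal M|$.

Finite-precision linear attention, ReLU attention and max pooling are of this form, with any nonlinear read-out.

### 2.3 Wide setup

A feedforward block placed after the attention layer can read a whole vector of pooled features.

**Definition 3.** The class $\mathcal W(m,\tau)$ consists of the predictors
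$$\hat y=\rho\Big(x_*,\ \frac1n\sum_{i=1}^n\phi(z_i,x_*)+\tau G\Big),\qquad G\sim\mathcal N(0,I_m).$$
The noise $G$ is independent of the prompt. The maps $\phi,\rho$ are measurable, and $\mathbb E|\phi(z_1,x_*)|^2\le m$ for every task.

The noise level $\tau$ models finite resolution. A lower bound needs some restriction of this kind, since an arbitrary $\rho$ can extract unlimited information from an exact real number. Remark 1 replaces the noise by a Lipschitz condition.

## 3 Main results

### 3.1 Minimax risk for the narrow problem

**Theorem 1** ($k$ heads perform $k$ steps). *Fix $k\ge1$ and let $t=d^{-1/2}$. There are real numbers $c_h=O(d^{(k-1)/2})$ such that the heads*
$$\psi_h=t\,x^\top x_*-\frac{ht}2|x|^2,\qquad \chi_h=\frac{c_h}t\,y,\qquad h=1,\dots,k,$$
*with $\chi_0=0$, satisfy, for all large $d$ and all $n\ge1$,*
$$\sqrt{\mathcal R(\hat y)}\le\varepsilon_k+C\Big(d^{-1/2}+\sqrt{d^k/n}\Big).$$

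These are ordinary dot-product heads on the embedding $(x,y,|x|^2,1)$.

**Theorem 2** (No embedding does better). *Fix $\alpha>0$, and put $k=\lfloor\alpha\rfloor$ and $\delta=\frac{k+1-\alpha}{14(k+1)}$. Let $n\le d^{\alpha+o(1)}$. Suppose that $\hat y$ is a summary predictor of size at most $d^{\delta+o(1)}$, or that $\hat y\in\mathcal A(H,\Lambda)$ with $H\log(2\Lambda)\le d^\delta$. Then*
$$\liminf_{d\to\infty}\mathcal R(\hat y)\ge\varepsilon_k^2 .$$

The bound holds even for noiseless labels. The heads of Theorem 1 have $\mathbb E[\psi_h^2+\chi_h^2]=O(d^k)$, and the zero predictor has risk $\varepsilon_0^2=1$. So the two theorems match, including the constant.

**Corollary 1.** *Let $\alpha>0$ be a non-integer and $n=\lceil d^\alpha\rceil$, with $k,\delta$ as in Theorem 2. If $H\ge k$, $\Lambda\ge d^k$ and $H\log(2\Lambda)\le d^\delta$, then*
$$\lim_{d\to\infty}\ \inf_{\hat y\in\mathcal A(H,\Lambda)}\mathcal R(\hat y)=T_{\lfloor\alpha\rfloor}\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}.$$

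Now fix a target risk $\varepsilon^2$ with $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$. Among layers with $H\log(2\Lambda)=d^{o(1)}$, the shortest prompt that reaches it has length $d^{k+o(1)}$. For $\kappa\ge2$ and $\varepsilon\le1/2$, this exponent is of order $\sqrt\kappa\log(1/\varepsilon)$.

### 3.2 Minimax risk for the wide problem

**Theorem 3** (A wide read-out doubles the number of steps). *Fix $k\ge1$ and let $m=2k(2d+1)$. If $d$ is large and $\eta:=d^{k/2}(n^{-1/2}+\tau)\le1$, then some $\hat y\in\mathcal W(m,\tau)$ satisfies*
$$\sqrt{\mathcal R(\hat y)}\le\varepsilon_{2k}+C(d^{-1/2}+\eta).$$

**Theorem 4** (Error floor below quadratic width). *Fix $\alpha\ge1$ and $\gamma\in(0,1]$, and put $k=\lfloor\alpha\rfloor$. Suppose that $m\le d^{2-\gamma+o(1)}$, $\tau\ge d^{-\alpha/2}$ and $n\ge d^{\alpha+2}$. Then every sequence of predictors $\hat y\in\mathcal W(m,\tau)$ satisfies*
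$$\liminf_{d\to\infty}\mathcal R(\hat y)\ge\varepsilon_{2\lceil k/\gamma\rceil}^2 .$$

Taking $\gamma=1$ gives a second exact limit.

**Corollary 2.** *Let $\alpha>1$ be a non-integer, $\tau=d^{-\alpha/2}$ and $n\ge d^{\alpha+2}$. If $2\lfloor\alpha\rfloor(2d+1)\le m\le d^{1+o(1)}$, then*
$$\lim_{d\to\infty}\ \inf_{\hat y\in\mathcal W(m,\tau)}\mathcal R(\hat y)=T_{2\lfloor\alpha\rfloor}\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}.$$

The width exponent $2$ in Theorem 4 cannot be raised. With $d^2+d$ features one can pool $xx^\top$ and $yx$ and solve the normal equations.

**Remark 1.** Suppose that $\tau=0$, $m\le d^{2-\gamma}$, and $\rho(x_*,\cdot)$ is $d^{b}$-Lipschitz for a fixed $b\ge0$. Adding noise of level $d^{-b-1}$ changes $\hat y$ by at most $d^{-\gamma/2}$ in $L^2$. So Theorem 4 applies with $\alpha=2b+2$, and gives a positive floor for all $n\ge d^{2b+4}$. This includes softmax heads of total dimension $O(d^{2-\gamma})$, with scores of size $O(\log d)$ and polynomially bounded values, followed by any network with a polynomial Lipschitz constant. One pools the rescaled numerators and denominators separately.

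## 4 Proof for the narrow problem

### 4.1 The upper bound

Both constructions use Richardson extrapolation of resolvents.

**Lemma 1.** *Fix a real polynomial $p$ with $\deg p\le k$ and $p(0)=0$. For $\zeta\in\mathbb C$ with $0<|\zeta|\le1/(2k)$, there are coefficients $c_h=O(|\zeta|^{-(k-1)})$, real if $\zeta$ is real, such that*
$$\sup_{0\le\lambda\le1}\Big|\sum_{h=1}^k\frac{c_h\lambda}{1+h\zeta\lambda}-p(\lambda)\Big|=O(|\zeta|).$$

*Proof.* The divided difference of $a\mapsto\lambda/(1+a\lambda)$ at the nodes $\zeta,\dots,j\zeta$ equals
$$(-1)^{j-1}\lambda^j\prod_{h=1}^j(1+h\zeta\lambda)^{-1}=(-1)^{j-1}\lambda^j+O(|\zeta|).$$
It is a linear combination of the values at the nodes, with coefficients $O(|\zeta|^{-(j-1)})$. Sum over the monomials of $p$. ∎

**Proof of Theorem 1.** Take $c_h$ from Lemma 1 with $p=p_k$ and $\zeta=t$. Condition on $x_*$, and put $w=e^{\psi_h}/\mathbb Ee^{\psi_h}$ and $R_h=\Sigma(I+ht\Sigma)^{-1}$. Reweighting by $w$ changes the law of $x$ to $\mathcal N(tR_hx_*,R_h)$. Hence $o_h:=\mathbb E[wy]=t\,x_*^\top R_h\beta$, and Lemma 1 gives
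$$\Big\|\sum_h\frac{c_h}t\,o_h-\beta^\top x_*\Big\|_2\le\varepsilon_k+Ct.\tag{1}$$

It remains to bound the sampling error. For $|a|\le8$ and large $d$,
$$\log\mathbb Ee^{a\psi_h}=-\tfrac12\log\det(I+aht\Sigma)+\tfrac12a^2t^2x_*^\top(\Sigma^{-1}+ahtI)^{-1}x_*=-\tfrac12aht\operatorname{tr}\Sigma+O(1+|x_*|^2/d).$$
The term linear in $a$ cancels on normalizing, so $\mathbb Ew^a\le\exp(C+C|x_*|^2/d)$.

Let $\hat o_h=\sum_iw_iy_i/\sum_iw_i$. The variables $w_i(y_i-o_h)$ are independent and centered, and $|o_h|\le\|w\|_2\|y\|_2$. By the Hölder and Jensen inequalities, still conditionally on $x_*$,
$$\|\hat o_h-o_h\|_2\le\Big\|\frac1n\sum_iw_i(y_i-o_h)\Big\|_4\,\|w^{-1}\|_4\le\frac C{\sqrt n}\|w\|_8\|y-o_h\|_8\|w^{-1}\|_4\le\frac{e^{C+C|x_*|^2/d}}{\sqrt n}.$$
For large $d$, the last numerator has bounded second moment over $x_*$. Multiply by $|c_h|/t=O(d^{k/2})$, sum over $h$, and combine with (1). ∎

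### 4.2 The lower bound

We reduce regression to estimating one entry of a product of $L$ random rotations. We then show that a small summary can be simulated by players who each miss one rotation, and that such players learn almost nothing about the product.

**I: The chain experiment.** Fix unit vectors $u,v\in\mathbb R^r$. Let $B=(B_1,\dots,B_L)$ be independent Haar elements of $SO(r)$, and write $B_S=(B_\ell)_{\ell\in S}$. The target is
$$\Xi=\sqrt r\;v^\top B_L\cdots B_1u,\qquad\mathbb E\,\Xi^2=1.$$
A *chain sample* is $\big((\xi_\ell,B_\ell^\top\xi_\ell)\big)_{\ell\in[L]}$, where the $\xi_\ell$ are fresh, independent, uniform unit vectors. The *advantage* of an observation $\Pi$ is
$$\operatorname{adv}(\Pi)=\mathbb E\big|\mathbb E[\Xi\mid\Pi]\big|=\sup_{|F|\le1}\mathbb E[\Xi F(\Pi)].$$

**Lemma 2** (Reduction). *Fix $L\ge1$ and let $r=\lfloor d/L\rfloor-L+1$. There are a prior on $\Theta$ and side information $\mathcal Z$, which determines $x_*$, with the following properties.*

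1. *Given $\mathcal Z$, there is a chain experiment such that the examples are obtained from $n$ chain samples by applying to each, independently, one Markov kernel that does not depend on $B$.*
2. *Let $\Pi$ be a possibly randomized statistic of the prompt, with advantage $\operatorname{adv}_{\mathcal Z}(\Pi)$ in that experiment. Suppose that $\mathbb E\operatorname{adv}_{\mathcal Z}(\Pi)^2\to0$, and that $\hat y-\rho(x_*,\Pi)\to0$ in probability for some $\rho$. Then $\liminf\mathcal R(\hat y)\ge\varepsilon_{L-1}^2$.*

**II: Softmax as a summary.**

**Lemma 3.** *For large $d$, every $\hat y\in\mathcal A(H,\Lambda)$ has an associated summary predictor of size $O(H\log(nH\Lambda d))$ that, under every task, is within $2/d$ of $\hat y$ with probability at least $1-1/d$.*

**III: Local simulation.** This is the main step.

**Lemma 4.** *Apply a Markov kernel with values in a finite set $\mathcal M$ to one chain sample, and let $\nu$ be the law of the output given $B$. Let $s\ge L+1$ be an integer with $s^{13}\le c_Lr$, where $c_L>0$ is a small constant. For the proper subsets $S\subsetneq[L]$, there are deterministic mixture weights $\omega_S$ and laws $\pi_S$ on $\mathcal M$ such that $\pi_S$ depends only on $B_S$ and*
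$$\mathbb E\,\mathsf h^2\Big(\nu,\sum_{S\subsetneq[L]}\omega_S\pi_S\Big)\le C\Big[\Big(\frac{s^9}r\Big)^L+|\mathcal M|e^{-s}\Big].$$

**IV: Local messages.** Call $M=(M_S)_{S\subseteq[L]}$ a *local family* if its members are independent given $B$ and the conditional law of $M_S$ depends only on $B_S$. Put $I_S=\mathrm I(M_S;B_S)$.

**Lemma 5.** *Let $M$ be a local family.*

*(a) If $M_{[L]}$ is constant and $I_S\le s$ for all $S$, then $\operatorname{adv}(M)^2\le C\big(sr^{-1/(4L)}+r^{-1/2}\big)$.*

*(b) If $L=2h+1$ with $h\ge1$, and $Q=\lceil(r\log r)^{1/h}\rceil$, then*
$$\operatorname{adv}(M)^2\le\frac C{r^2}\sum_{S\ne\emptyset}Q^{|S|-1}I_S+\frac3{\sqrt{\log r}}.$$

**Proof of Theorem 2.** Apply Lemma 2 with $L=k+1$, so that $r\asymp d$. By Lemma 3, it suffices to show that every summary $\Pi=\bigoplus_i\phi(z_i,x_*)$ of size at most $d^{\delta+o(1)}$ has $\operatorname{adv}_{\mathcal Z}(\Pi)\to0$, uniformly in $\mathcal Z$.

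Condition on $\mathcal Z$. Given $B$, the symbols $\phi(z_i,x_*)$ are independent, with a law $\nu$ as in Lemma 4. Take
$$s=\lceil\log(|\mathcal M|nd)\rceil+L+1\le d^{\delta+o(1)}.$$
Since $\delta\le1/(14L)$, we have $s^{13}=o(r)$. Let $\nu'$ be the mixture given by Lemma 4. Then
$$n\,\mathbb E\,\mathsf h^2(\nu,\nu')\le d^{\alpha-L+9\delta L+o(1)}+C/d\longrightarrow0,$$
because $9\delta L=\frac9{14}(L-\alpha)$.

Let $\Pi'$ be the $\oplus$-sum of $n$ independent draws from $\nu'$. The total variation distance between $\nu^{\otimes n}$ and $\nu'^{\otimes n}$ is at most $\sqrt n\,\mathsf h(\nu,\nu')$. By Cauchy–Schwarz,
$$\operatorname{adv}(\Pi)\le\operatorname{adv}(\Pi')+2\big(n\,\mathbb E\,\mathsf h^2(\nu,\nu')\big)^{1/2}.$$

To generate $\Pi'$, first draw multinomial counts $(n_S)$ with total $n$ and weights $(\omega_S)$, independently of $B$. Let $M_S$ be the $\oplus$-sum of $n_S$ draws from $\pi_S$. Since $\oplus$ is commutative and associative, we may take $\Pi'=\bigoplus_SM_S$. Given the counts, the $M_S$ form a local family with $I_S\le\log|\mathcal M|\le s$ and no message for $S=[L]$. Lemma 5(a) gives $\operatorname{adv}(\Pi')\to0$, because $\delta<1/(4L)$. ∎

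## 5 Proof for the wide problem

**Proof of Theorem 3.** We apply one polynomial of degree $k$ to $\beta$ and another to $x_*$, and take an inner product. Imaginary exponents keep the weights bounded.

Let $t=d^{-1/2}$ and $w_h=\exp(-\mathrm iht|x|^2/2)$. Let $2\phi$ consist of the real and imaginary parts of
$$w_h,\qquad w_h\,yx,\qquad t\,w_h\,(x^\top x_*)\,x,\qquad h\in[k].$$
Gaussian fourth moments give $\mathbb E|\phi|^2\le k(1+9d)/4\le m$. Put $R_h=\Sigma(I+\mathrm iht\Sigma)^{-1}$ and $a_h=\mathbb Ew_h$. Integrating in an eigenbasis of $\Sigma$ gives
$$\mathbb E[w_hxx^\top]=a_hR_h,\qquad\mathbb E[w_hyx]=a_hR_h\beta,\qquad|a_h|=\prod_j(1+h^2\lambda_j^2/d)^{-1/4}\ge a_0:=e^{-k^2/4}.$$

After doubling its input, the read-out has noisy averages $\hat a_h$ and $\hat b_h$ of the first two features. It also has $t\hat C_hx_*+2\tau G_h$, where $\hat C_h=\frac1n\sum_iw_h(x_i)x_ix_i^\top$ and $G_h$ is complex Gaussian noise. Since $\eta\le1$, we have $n\ge d$. In $L^4$,
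$$|\hat a_h-a_h|=O(n^{-1/2}+\tau),\qquad|\hat b_h-a_hR_h\beta|=O\big(\sqrt d\,(n^{-1/2}+\tau)\big),\qquad\|\hat C_h-a_hR_h\|_{\rm op}=O\big(\sqrt{d/n}\big).\tag{2}$$
The first two bounds are fourth-moment estimates for independent sums. For the third, treat real and imaginary parts separately. For each unit vector $e$, the variable $w_h(e^\top x)^2$ has bounded subexponential norm. Bernstein's inequality and a union bound over a $1/4$-net of size $9^d$ give the claim, as in [25, Theorem 4.6.1].

Set $\iota_h=1/\hat a_h$ if $|\hat a_h|\ge a_0/2$, and $\iota_h=0$ otherwise. In both cases,
$$|\iota_h|\le2/a_0,\qquad|\iota_ha_h-1|\le(2/a_0)|\hat a_h-a_h|.\tag{3}$$
Write $p_{2k}=p^{(1)}+p^{(3)}p^{(2)}$, where $p^{(3)}(\lambda)=\lambda^k$ and $p^{(1)},p^{(2)}$ have degree at most $k$ and vanish at $0$. Let $c^{(j)}_h$ be the coefficients of Lemma 1 for $p^{(j)}$, with $\zeta=\mathrm it$. The read-out computes
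$$\hat u_j=\sum_hc_h^{(j)}\iota_h\hat b_h\quad(j=1,2),\qquad\hat v=\sum_hc^{(3)}_h\iota_h\big(\hat C_hx_*+2\tau\sqrt d\,G_h\big),\qquad\hat y=\operatorname{Re}\big(x_*^\top\hat u_1+\hat v^\top\hat u_2\big).$$

Let $\hat V=\sum_hc_h^{(3)}\iota_h\hat C_h$, a complex symmetric matrix. Use (2), (3), Lemma 1 and $|\beta|\le\sqrt\kappa$. They show that $|\hat u_j-p^{(j)}(\Sigma)\beta|$ and $\|\hat V-\Sigma^k\|_{\rm op}$ are $O(t+\eta)$ in $L^4$. Hence
$$|\hat u_1+\hat V\hat u_2-p_{2k}(\Sigma)\beta|=O(t+\eta)\quad\text{in }L^2 .$$
This vector is independent of $x_*$. So $x_*^\top(\hat u_1+\hat V\hat u_2)$ is within $\varepsilon_{2k}+O(t+\eta)$ of $\beta^\top x_*$ in $L^2$. Finally, the $G_h$ are independent of $\hat u_2$ and of the $\iota_h$. They contribute $O(\tau d^{k/2})=O(\eta)$ to $\hat y$ in $L^2$. ∎

**Proof of Theorem 4.** Let $h=\lceil k/\gamma\rceil$ and apply Lemma 2 with $L=2h+1$. Condition on $\mathcal Z$, and put $\Gamma=\mathbb E[|\phi|^2\mid\mathcal Z]/m$, so that $\mathbb E\Gamma\le1$.

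Let $F(B)=\mathbb E[\phi\mid B,\mathcal Z]$, with Efron–Stein decomposition $F=\sum_SF_S(B_S)$ (see Appendix B). Lemma 7(a), applied to each coordinate, gives $\mathbb E|F_S|^2\le m\Gamma r^{-|S|}$. The input to the read-out is
$$\Pi=\sum_SF_S+\Delta+\tau G,$$
where the sampling error $\Delta$ is centered given $B$ and satisfies $\mathbb E|\Delta|^2\le m\Gamma/n$.

Split $\tau G$ into $2^L$ independent Gaussian vectors $G_S$ of equal variance. Put $M_S=F_S+G_S$ for $S\neq[L]$, and $M_{[L]}=F_{[L]}+\Delta+G_{[L]}$. This is a local family whose sum is $\Pi$. The capacity bound for the Gaussian channel, followed by Jensen's inequality over $\mathcal Z$, gives
$$\mathbb E\,I_S\le\frac m2\log\Big(1+2^Ld^\alpha\big(r^{-|S|}+n^{-1}\mathbf 1_{S=[L]}\big)\Big).$$

Now apply Lemma 5(b), where $Q=d^{1/h+o(1)}$. The term with $n^{-1}$ contributes at most $Cr^{-2}Q^{2h}md^\alpha/n\le d^{-\gamma+o(1)}$. Apart from that term, the sets of size $j$ contribute at most $d^{\,E_j+o(1)}$, where
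$$E_j=-\gamma+\frac{j-1}h+\min(0,\alpha-j).$$
For $j\le k$ we have $E_j\le-1/h$, since $k/h\le\gamma$. For $j\ge k+1$ the exponent is nonincreasing in $j$, and $E_{k+1}\le\alpha-k-1<0$. Therefore $\mathbb E\operatorname{adv}_{\mathcal Z}(\Pi)^2\to0$, and Lemma 2 gives the floor $\varepsilon_{2h}^2$. ∎

## 6 Conclusion

On Gaussian prompts, one attention layer can go beyond one gradient step. With a narrow read-out, each factor $d$ in prompt length buys exactly one step of Chebyshev iteration. So depth is not needed to reach any fixed accuracy in this model, but without it the required prompt length grows from linear in $d$ to $d^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$.

Several questions remain. Our constructions use Gaussianity, and we do not show that training finds them. We do not describe the transitions at integer $\alpha$. For wide read-outs, the limit is exact only at near-linear width. That lower bound also requires a prompt long enough for the sampling error to fall below the resolution of the read-out. We have not proved that $2\lfloor\log_dn\rfloor$ steps is optimal on shorter prompts.

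## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 2

**A hard problem in dimension $L$.** Let $\lambda_1,\dots,\lambda_L\in[1/\kappa,1]$ be the points, in order, where $1-p_{L-1}$ takes the alternating values $\pm\varepsilon_{L-1}$. If $L=1$, take $\lambda_1=1$. Let $l_i$ be the Lagrange basis polynomials of these points. The numbers $l_i(0)$ alternate in sign, so interpolating $1-p_{L-1}$ at $0$ gives $\sum_i|l_i(0)|=1/\varepsilon_{L-1}$.

Put $J=\operatorname{diag}(\lambda_i)$ and $b_i^2=\varepsilon_{L-1}|l_i(0)|/\lambda_i$, so that $b^\top Jb=1$. If $\deg p\le L-1$ and $p(0)=0$, then Cauchy–Schwarz gives
$$1=\sum_il_i(0)\big(1-p(\lambda_i)\big)\le\varepsilon_{L-1}^{-1}\,\big|J^{1/2}(b-p(J)b)\big|.\tag{4}$$

Pass to the orthonormal basis obtained from $Jb,\dots,J^Lb$ by Gram–Schmidt. In this basis $J$ is tridiagonal, and $Jb$ is a positive multiple of $e_1$. Moreover, $\operatorname{span}(Jb,\dots,J^{L-1}b)=\operatorname{span}(e_1,\dots,e_{L-1})$.

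Factor $J=UU^\top=DD^\top$, with $U$ upper bidiagonal, $D$ lower bidiagonal, and positive diagonals. The unit vector $U^\top b=U^{-1}Jb$ is a positive multiple of $e_1$, so $U^\top b=e_1$. The vector $c=D^\top b$ also has unit length. Since $D^\top$ maps $\operatorname{span}(e_1,\dots,e_{L-1})$ onto itself, (4) gives
$$|c_L|=\min_p\big|D^\top(b-p(J)b)\big|\ge\varepsilon_{L-1}.$$

**The prior.** Let $\bar r=\lfloor d/L\rfloor$, and divide the first $L\bar r$ coordinates into $L$ blocks. Draw independent Haar matrices $O_1,\dots,O_L\in SO(\bar r)$, and define the blocks
$$\Sigma_{\ell j}=J_{\ell j}O_\ell O_j^\top,\qquad\beta_\ell=b_\ell O_\ell e_1 .$$
The remaining coordinates of $x$ are independent standard normals, and $\beta$ vanishes on them. This task belongs to $\Theta$.

We generate examples with $U$ and the query with $D$. With independent standard Gaussian vectors $\tilde g_j,f_j\in\mathbb R^{\bar r}$, the blocks are
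$$x_\ell=O_\ell\sum_jU_{\ell j}\tilde g_j,\qquad x_{*,\ell}=O_\ell\sum_jD_{\ell j}f_j .$$
Then $\beta^\top x=e_1^\top\tilde g_1$ and $y_*:=\beta^\top x_*=\sum_jc_j\,e_1^\top f_j$. Put $Y=e_1^\top f_L$. Both $y_*$ and $Y$ are standard normal, and $\mathbb E[y_*Y]=c_L$.

**The side information.** Let $V=\operatorname{span}(f_1,\dots,f_{L-1})$. Let $\mathcal Z$ consist of $f_1,\dots,f_{L-1}$, the restrictions $O_\ell|_V$, the vector $\zeta=O_Lf_L$, and the remaining coordinates of $x_*$. Only the last block of $x_*$ involves $f_L$, so $\mathcal Z$ determines $x_*$.

The vector $\zeta$ is standard Gaussian and independent of the $O_\ell$ and of $f_1,\dots,f_{L-1}$. Choose $\bar O_\ell\in SO(\bar r)$ extending $O_\ell|_V$, as a measurable function of that restriction, and write $O_\ell=\bar O_\ell W_\ell$. Given $\mathcal Z$, the $W_\ell$ fix $V$ pointwise and are independent Haar rotations of $V^\perp\cong\mathbb R^r$. The same holds for $B_1=W_1$ and $B_\ell=W_\ell W_{\ell-1}^\top$, $\ell\ge2$.

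The vectors $g_\ell=W_\ell\tilde g_\ell$ are independent standard Gaussians, independent of $(B,\mathcal Z)$. In terms of them,
$$x_\ell=\bar O_\ell\big(U_{\ell\ell}\,g_\ell+U_{\ell,\ell+1}B_{\ell+1}^\top g_{\ell+1}\big),\qquad\beta^\top x=e_1^\top B_1^\top g_1,$$
where the second summand is absent for $\ell=L$. Let $\xi_\ell$ be the direction of the projection of $g_\ell$ on $V^\perp$. An example is then a function of $\mathcal Z$, the chain sample $(\xi_\ell,B_\ell^\top\xi_\ell)_\ell$, and independent randomness. That randomness consists of the lengths of the projections, the components in $V$, the remaining coordinates and the label noise. This proves part 1.

**The risk.** We have $Y=(\bar O_L^\top\zeta)^\top B_L\cdots B_1e_1$. Let $u$ and $v$ be the directions of the projections of $e_1$ and $\bar O_L^\top\zeta$ on $V^\perp$. Splitting along $V\oplus V^\perp$ gives $Y=Y_0+\vartheta\,\Xi$. Here $Y_0$ and $\vartheta$ are functions of $\mathcal Z$, with $\mathbb EY_0^2=(L-1)/\bar r$ and $\mathbb E\vartheta^2\le1$. Therefore
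$$\mathbb E\big|\mathbb E[Y\mid\mathcal Z,\Pi]\big|\le\sqrt{(L-1)/\bar r}+\big(\mathbb E\operatorname{adv}_{\mathcal Z}(\Pi)^2\big)^{1/2}\longrightarrow0 .$$

Let $[\cdot]_K$ denote clipping to $[-K,K]$. For fixed $K$, the last display gives $\mathbb E\big[Y[\rho(x_*,\Pi)]_K\big]\to0$. By the assumed convergence in probability, $\mathbb E\big[Y[\hat y]_K\big]\to0$ as well. Hence
$$\sqrt{\mathcal R(\hat y)}\ge\big\|[y_*]_K-[\hat y]_K\big\|_2\ge\Big|\mathbb E\big[Y([y_*]_K-[\hat y]_K)\big]\Big|\ge|c_L|-\|y_*-[y_*]_K\|_2-o(1).$$
Let $d\to\infty$ and then $K\to\infty$. ∎

### A.2 Proof of Lemma 3

We use binned summation, as in [11]. Clip all scores and values at $\Lambda'=\Lambda\sqrt{nHd}$. By Markov's inequality and a union bound, this alters the prediction with probability at most $1/d$.

Let $N=\lceil nH\Lambda'd\rceil$ and fix a head. Write each weight as $e^\psi=N^j\omega$, with an integer *level* $j$ and $\omega\in[1,N)$. A token records its level and the integers $\lfloor N\omega\rfloor$ and $\lfloor N\omega\chi\rfloor$.

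A state consists of a top level $j^*$ and the sums of these pairs, modulo $N^4$, at levels $j^*$ and $j^*-1$. To merge two states, take the larger top level as the new $j^*$, add levelwise, and discard all levels below $j^*-1$. A discarded level stays below the cutoff in all later merges, so this operation is commutative and associative. Adjoin an identity. The resulting monoid has $N^{O(1)}$ elements. Sums of $n$ records have absolute value at most $2N^3$, so their residues determine them.

Measure the numerator and denominator of the head in units of $N^{j^*}$. The true and recorded denominators are both at least $1$. Each token, whether rounded or discarded, changes the denominator by at most $1/N$ and the numerator by at most $\Lambda'/N$. So the ratio changes by at most $2n\Lambda'/N\le2/(Hd)$. Take the product of the $H$ monoids. ∎

### A.3 Proof of Lemma 4

For $a\in\mathcal M$, let $f_a\in[0,1]$ be the probability of output $a$ given the chain sample. In the notation of Appendix B, $\nu(a)=\mathcal Kf_a$. Let $\nu=\sum_S\nu_S$ be the Efron–Stein decomposition, and put $\mu=\nu_\emptyset$. For $S\ne\emptyset$, the signed measure $\nu_S$ has total mass zero, and $\mathbb E|\nu_S(a)|\le2^L\mu(a)$.

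Call $a$ *heavy* if $\mu(a)\ge e^{-s}$, and *light* otherwise. For every $S$,
$$\sum_{a\text{ light}}\mathbb E|\nu_S(a)|\le2^L|\mathcal M|e^{-s}.\tag{5}$$

**The mixture.** Put $\theta=2^{-L-1}$. For a nonempty proper subset $S$, the signed measure $\theta\mu+\nu_S$ has mass $\theta$ and depends only on $B_S$. Let $\pi_S$ be its normalized positive part, let $\Delta_S$ be the mass of its negative part, and set $\omega_S=\theta$. Then
$$\sum_a|\theta\pi_S(a)-\theta\mu(a)-\nu_S(a)|=2\Delta_S .$$
Give the remaining weight, which is at least $1/2$, to $\pi_\emptyset=\mu$. The mixture $\nu'$ satisfies
$$\nu'\ge\mu/2,\qquad\nu'+\nu_{[L]}=\nu+\mathrm{err},\qquad\sum_a|\mathrm{err}(a)|\le2\sum_S\Delta_S.\tag{6}$$

**The negative parts are negligible.** Choose $c_L$ so that $16\sqrt{s^{13}/r}\le\theta/2$. For a heavy symbol $a$, let $E=\{\nu_S(a)<-\theta\mu(a)\}$. Lemma 7(c) gives
$$\theta\mu(a)\,\mathbb P(E)\le\mathbb E[-\nu_S(a)\mathbf 1_E]\le\tfrac\theta2\,\mu(a)\max\{\mathbb P(E),e^{-s}\}.$$
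This forces $\mathbb P(E)<e^{-s}$, and then $\mathbb E(\theta\mu(a)+\nu_S(a))_-\le\mu(a)e^{-s}$. Together with (5), we obtain $\mathbb E\Delta_S\le C|\mathcal M|e^{-s}$.

**The Hellinger distance.** Compare both $\nu$ and $\nu'$ with $(\nu+\mathrm{err})_+$. Use (6) and the inequality $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$. This gives
$$\mathsf h^2(\nu,\nu')\le4\sum_S\Delta_S+4\sum_{a\text{ heavy}}\frac{\nu_{[L]}(a)^2}{\mu(a)}+2\sum_{a\text{ light}}|\nu_{[L]}(a)| .$$
By Lemma 7(b), the middle term has expectation at most $36(2s^9/r)^L$. The other two have expectation at most $C|\mathcal M|e^{-s}$. ∎

### A.4 Proof of Lemma 5

**Replication.** Keep one block $B_c$, and replace each other block by $Q$ independent copies. Let $\Omega$ denote all the copies. An *address* $\mathbf i\in[Q]^{L-1}$ selects one copy of each replaced block. Its target is $\Xi_{\mathbf i}=\sqrt r\,v_{\mathbf i}^\top B_cu_{\mathbf i}$. Here $u_{\mathbf i}=B_{c-1}\cdots B_1u$ and $v_{\mathbf i}=(B_L\cdots B_{c+1})^\top v$ are formed from the selected copies.

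For each $S$, and each choice of copies of the blocks in $S\setminus\{c\}$, draw one message from the conditional law of $M_S$. Draw these independently, and let $\mathbf M$ be their collection. There are $Q^{|S|-1}$ messages for each $S\ni c$. The other messages carry no information about $B_c$ given $\Omega$. By conditional independence,
$$\mathrm I(B_c;\mathbf M\mid\Omega)\le\mathcal I:=\sum_{S\ni c}Q^{|S|-1}I_S .$$
Let $A=\mathbb E[B_c\mid\Omega,\mathbf M]$. Then $\|A\|_{\rm op}\le1$, and Lemma 6 gives
$$\mathbb E\|A\|_F^2\le\frac{8\mathcal I}{r-2}.\tag{7}$$

At each address, the selected blocks and messages have the law of $(B,M)$. By Jensen's inequality,
$$\operatorname{adv}(M)^2\le\operatorname*{avg}_{\mathbf i}\mathbb E\big(\mathbb E[\Xi_{\mathbf i}\mid\Omega,\mathbf M]\big)^2=r\,\mathbb E\operatorname*{avg}_{\mathbf i}(v_{\mathbf i}^\top Au_{\mathbf i})^2.\tag{8}$$

Suppose that two addresses differ in some block before $c$. At the last such block their two vectors receive independent Haar rotations, and the later common rotations preserve the inner product. Hence
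$$\mathbb E(u_{\mathbf i}^\top u_{\mathbf i'})^2=1/r.\tag{9}$$
The same holds for $v_{\mathbf i}$ and $v_{\mathbf i'}$ if the addresses differ after $c$.

**Part (a).** Take $c=L$, $Q=\lceil r^{1/(4L)}\rceil$ and $N=Q^{L-1}$. Then $v_{\mathbf i}=v$, and $\mathcal I\le2^LsN/Q$ because $I_{[L]}=0$.

Let $\mathcal G$ be the Gram matrix of the $N$ vectors $u_{\mathbf i}$. By (9), $\mathbb E\|\mathcal G-I\|_F^2\le N^2/r$. So the event $\{\|\mathcal G\|_{\rm op}>2\}$ has probability at most $N^2/r\le Cr^{-1/2}$. This event is determined by $\Omega$, and $\mathbb E[\Xi_{\mathbf i}^2\mid\Omega]=1$. Its contribution to (8) is therefore at most its probability. On its complement,
$$r\operatorname*{avg}_{\mathbf i}(v^\top Au_{\mathbf i})^2\le\frac{2r}N|A^\top v|^2\le\frac{2r}N\|A\|_F^2 .$$
By (7), the right side has expectation at most $Cs/Q$.

**Part (b).** Take $c=h+1$. Let $P=\operatorname{avg}u_{\mathbf i}u_{\mathbf i}^\top$ and $P'=\operatorname{avg}v_{\mathbf i}v_{\mathbf i}^\top$. Both have trace one. By (9),
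$$\mathbb E\|P-I/r\|_F^2\le Q^{-h},\qquad\mathbb E\|P'-I/r\|_F^2\le Q^{-h},\qquad\mathbb E\|P'\|_F^2\le2/r .$$
The two halves of an address range independently, so the average in (8) equals $\operatorname{tr}(APA^\top P')$. Replace $P$ and then $P'$ by $I/r$, using $\|A\|_{\rm op}\le1$. This gives
$$r\operatorname{tr}(APA^\top P')\le\frac{\|A\|_F^2}r+r\|P-I/r\|_F\|P'\|_F+\sqrt r\,\|P'-I/r\|_F .$$
By (7) and Cauchy–Schwarz, the expectation is at most $C\mathcal I/r^2+(1+\sqrt2)\sqrt{r/Q^h}$. Finally, $Q^h\ge r\log r$. ∎

## Appendix B. Auxiliary lemmas

### B.1 Facts about the rotation group

We use the following standard facts for $r\ge3$.

**(F1)** [6, 24] The spaces $\mathcal H_j$ of spherical harmonics of degree $j$ on $\mathbb S^{r-1}$ are absolutely irreducible and pairwise inequivalent representations of $SO(r)$. Their dimensions $N_j=\binom{r+j-2}j+\binom{r+j-3}{j-1}$ are nondecreasing, with $N_1=r$ and $N_j\ge(r/j)^j$. In orthonormal bases, their matrix coefficients are mutually orthogonal under Haar measure, and those of $\mathcal H_j$ have squared norm $1/N_j$. For the Hilbert–Schmidt metric, they are eigenfunctions of $-\Delta$ with eigenvalue $j(j+r-2)/2$.

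**(F2)** [2, Appendix F; 5, Chapter 5] In this metric, every power of $SO(r)$ has Ricci curvature $\varrho=(r-2)/4$. By the Bakry–Émery criterion, $\|e^{t\Delta}F\|_2\le\|F\|_{1+e^{-2\varrho t}}$. Also, $\mathbb Ee^{F-\mathbb EF}\le e^{K^2/(2\varrho)}$ for every $K$-Lipschitz $F$.

**Lemma 6.** *Every law $\mathsf P$ on $SO(r)$ satisfies $\|\mathbb E_{\mathsf P}B\|_F^2\le\frac8{r-2}\mathrm{KL}(\mathsf P\,\|\,\mathrm{Haar})$.*

*Proof.* The function $B\mapsto\langle X,B\rangle$ has Haar mean zero and is $\|X\|_F$-Lipschitz. By (F2) and the variational formula for relative entropy, $\langle X,\mathbb E_{\mathsf P}B\rangle\le\mathrm{KL}+\|X\|_F^2/(2\varrho)$. Take $X=\varrho\,\mathbb E_{\mathsf P}B$. ∎

### B.2 Averages over a chain sample

For an integrable function $F$ of $B$, the Efron–Stein components are
$$F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[F\mid B_{S'}].$$
They sum to $F$, and $F_S$ depends only on $B_S$. For a function $f$ of a chain sample, let $\mathcal Kf=\mathbb E[f\mid B]$. Unconditionally, a chain sample is uniform on $(\mathbb S^{r-1})^{2L}$.

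**Lemma 7.** *(a) For $f\in L^2$, we have $\|(\mathcal Kf)_S\|_2^2\le r^{-|S|}\|f\|_2^2$.*

*Now let $s\ge L+1$ be an integer with $s^{13}\le r/4$. Suppose that $0\le f\le1$ and $\mu:=\mathbb Ef\ge e^{-s}$.*

*(b) We have $\|(\mathcal Kf)_{[L]}\|_2^2\le9\mu^2(2s^9/r)^L$.*

*(c) For every $S\ne\emptyset$ and every event $E$ determined by $B$,*
$$\big|\mathbb E[\mathbf 1_E(\mathcal Kf)_S]\big|\le16\sqrt{s^{13}/r}\;\mu\,\max\{\mathbb P(E),e^{-s}\}.$$

*Proof.* First consider one block, with $Y\in\mathcal H_i$ and $Y'\in\mathcal H_j$. The function $B\mapsto\mathbb E_\xi[Y(\xi)Y'(B^\top\xi)]$ vanishes if $i\ne j$, and is a matrix coefficient of $\mathcal H_j$ if $i=j$.

For $\mathbf j\in\mathbb N_0^L$, let $f_{\mathbf j}$ be the projection of $f$ on $\bigotimes_\ell(\mathcal H_{j_\ell}\otimes\mathcal H_{j_\ell})$. By (F1), the functions $\mathcal Kf_{\mathbf j}$ are orthogonal, and
$$(\mathcal Kf)_S=\sum_{\operatorname{supp}\mathbf j=S}\mathcal Kf_{\mathbf j},\qquad\|\mathcal Kf_{\mathbf j}\|_2^2=\frac{\|f_{\mathbf j}\|_2^2}{\prod_\ell N_{j_\ell}}.\tag{10}$$
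Part (a) follows because $N_j\ge r$ for $j\ge1$.

For (b) and (c), call $\mathbf j$ *low* if all $j_\ell\le s$, and *high* otherwise. Write $|\mathbf j|=\sum_\ell j_\ell$. Since $\|f\|_2^2\le\mu$ and $N_s\ge(r/s)^s$,
$$\sum_{\mathbf j\text{ high}}\|\mathcal Kf_{\mathbf j}\|_2^2\le\mu\,(s/r)^s.\tag{11}$$

To treat low indices, let $F$ be a $[0,1]$-valued function on a power of $SO(r)$, and put $\bar\mu=\max\{\mathbb EF,e^{-s}\}$. Then $\|F\|_{1+1/s}\le\bar\mu^{s/(s+1)}\le e\bar\mu$. Apply (F2) with $e^{2\varrho t}=s$. It shows that the projection of $F$ on the eigenspace with eigenvalue $\lambda$ has norm at most $e\bar\mu\,s^{\lambda/(2\varrho)}$. A factor of degree $j\le s\le r-2$ contributes $j(j+r-2)/(r-2)\le2j$ to this exponent.

Lift $f$ to $SO(r)^{2L}$ through the map $O\mapsto Oe_1$ in each factor. This sends $\mathcal H_j$ into the span of its matrix coefficients. Each degree $j_\ell$ occurs twice, so $\|f_{\mathbf j}\|_2\le e\mu s^{4|\mathbf j|}$ for low $\mathbf j$. By (10),
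$$\|\mathcal Kf_{\mathbf j}\|_2\le e\mu\,(s^9/r)^{|\mathbf j|/2}\qquad(\mathbf j\text{ low}).\tag{12}$$

For (b), sum the squares of (12) over the low indices with all $j_\ell\ge1$. This gives at most $e^2\mu^2(2s^9/r)^L$. By (11) and $\mu\le\mu^2e^s$, the high indices add at most $\mu^2(es/r)^s\le\mu^2(2s^9/r)^L$. Since $e^2+1<9$, part (b) follows.

For (c), put $\bar p=\max\{\mathbb P(E),e^{-s}\}$ and $x=\sqrt{s^{13}/r}\le1/2$. For low $\mathbf j$, the projection of $\mathbf 1_E$ on the eigenspace containing $\mathcal Kf_{\mathbf j}$ has norm at most $e\bar p\,s^{2|\mathbf j|}$. With (12), the low indices contribute at most
$$e^2\mu\bar p\sum_{\operatorname{supp}\mathbf j=S}x^{|\mathbf j|}\le e^2\mu\bar p\,(2x)^{|S|}\le2e^2x\,\mu\bar p .$$
By (11) and Cauchy–Schwarz, the high indices contribute at most
$$\sqrt{\bar p\mu}\,(s/r)^{s/2}\le\mu\bar p\,(e^2s/r)^{s/2}\le x\,\mu\bar p .$$
Since $2e^2+1<16$, part (c) follows. ∎
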